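\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\I{{\mathrm I}}
\def\d{{\mathrm d}}
\def\eps{\varepsilon}
\def\BSC{\mathrm{BSC}}
\def\BIC{\mathrm{BIC}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cS{{\mathcal S}}
\def\Ints{{\mathbb Z}}
\def\dist{\operatorname{dist}}
\def\Mul{\operatorname{Mul}}
\def\Int{\operatorname{Int}}
\def\Arikan{Ar{\i}kan}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The Supermartingale Property of Channel Functionals\\ Under the Polar Transform Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous function $f$ on $[0,1]$ assigns to each symmetric binary-input channel $W$ a number $\I_f(W)$, the integral of $f$ against the Blackwell measure of $W$. Goela and Raginsky showed that an inequality over pairs of binary symmetric channels ($\BSC$s) makes $\I_f$ a supermartingale of \Arikan's polarization process, and they described this condition as necessary and sufficient. It is shown here that the condition is not necessary, and that no algorithm can replace it. For piecewise linear $f$ with rational data, it is undecidable whether $\I_f$ is a supermartingale for every symmetric initial channel. More precisely, for every recursively enumerable set $\cA$ of positive integers there are three such functions $f_0,f_1,f_2$ for which $f_0+f_1/n+f_2/n^2$ has this property exactly when $n\notin\cA$. Consequently, the number of $\BSC$ subchannels needed to exhibit a failure has no computable bound. For convex $f$, two weaker statements are proved: the pairwise condition is again not necessary, and no fixed number of subchannels gives a sufficient test. The main tool is a realization theorem, which embeds a large class of quadratic forms on measures into a single step of the $2\times2$ polar transform.
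\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} proof of channel polarization given by \Arikan~\cite{arikan09} follows two parameters along a random sequence of transformed channels. The capacity is a martingale, and the Bhattacharyya parameter is a supermartingale. Both have the form $\I_f(W)=\int f\,\d\mathsf m_W$, where $\mathsf m_W$ is the Blackwell measure of the binary-input channel ($\BIC$) $W$. Goela and Raginsky~\cite{GR} asked which other functions $f$ behave in this way. They introduced a function $\textsc{gap}_f(p,q)$ of two crossover probabilities, proved that $\textsc{gap}_f\ge0$ yields a supermartingale for all symmetric $\BIC$s, and used this test to obtain a new supermartingale from the maximal correlation.

The abstract and conclusion of~\cite{GR} present this test as a characterization of the supermartingale property. The equivalence proved in~\cite[Theorem~6 and Corollary~4]{GR} is correct, but it concerns the transform of two \emph{arbitrary} symmetric channels. The polarization process only ever combines two copies of the \emph{same} channel. One might expect the difference to be harmless, or to be repaired by a test with a few more $\BSC$s. The purpose of this paper is to show that no effective repair exists.

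\subsection{Overview of contributions}

Throughout, the supermartingale property is required for every symmetric initial $\BIC$ with a finite output alphabet.
\begin{itemize}
\item Sec.~\ref{sec:drift} identifies this property with the copositivity of the gap function. It also records what finite tests can do. The test of~\cite{GR} is exact for martingales, and a test on mixtures of $k$ $\BSC$s certifies the supermartingale inequality up to an error $O(\|f\|_\infty/k)$.
\item Sec.~\ref{sec:realize} proves the realization theorem (Theorem~\ref{thm:realize}). Given a quadratic form of a specified type in several measures, it constructs a piecewise linear $f$ that yields a supermartingale if and only if the form is nonnegative on nonnegative measures.
\item Sec.~\ref{sec:arith} shows that forms of this type express multiplication and integrality. The integers arise from the interplay of the two halves of the polar transform.
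\item Sec.~\ref{sec:undecidable} contains the main result (Theorem~\ref{thm:main}). For rational piecewise linear $f$, the supermartingale property is undecidable, already within one fixed linear space of dimension at most three. No computable function bounds the number of $\BSC$ subchannels in a smallest violating channel.
\item Sec.~\ref{sec:convex} treats convex $f$ (Theorem~\ref{thm:convex}). Some convex $f$ fails the test of~\cite{GR} and still yields a supermartingale. For every $k$, some convex $f$ satisfies the one-step inequality on all mixtures of $k$ $\BSC$s and does not yield a supermartingale. Undecidability is not claimed for convex $f$.
\end{itemize}

\subsection{Relation to prior work}

Monotonicity under the polar transform has been established for several individual parameters, including Gallager's $E_0$ by Alsan and Telatar~\cite{AT} and the varentropy by \Arikan~\cite{arikan16}. The closest work to the present paper is~\cite{GR}. We take from it the functionals $\I_f$, the gap function, and the bilinear description of the transform, which rests on the decomposition of symmetric channels into $\BSC$s~\cite{LH}.

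The plan of reducing Hilbert's tenth problem to an inequality over continuous objects, by means of an auxiliary inequality that is tight on a copy of the integers, is due to Hatami and Norine~\cite{HN}. They applied it to graph homomorphism densities. Later undecidability theorems cover weighted graphs~\cite{BRW} and symmetric functions~\cite{ABDR,DS}. A recent theorem on the Heine--Shephard problem~\cite{HS} encodes computation by linear maps acting on the edges of plane convex sets, which is similar in spirit to Lemma~\ref{lem:int} below. In information theory, undecidability is known for conditional information inequalities~\cite{Li}, and a recent preprint treats unconditional ones~\cite{IIP}.

These results do not apply directly to the present problem. Our inequality is quadratic, its unknown is one measure on an interval, and its kernel cannot be chosen freely: all five of its terms come from the same function $f$ of one variable. Most of the work goes into overcoming this last restriction. We also use the classical identity between the energy distance and the $L^2$ distance of distribution functions (see~\cite{SR}).

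\subsection{Frequently used notation}

All measures are finitely supported, and they are nonnegative unless called signed. The Dirac measure at $z$ is $\delta_z$, and $h_2$ is the binary entropy function. A function is \emph{rational piecewise linear} if it is continuous, has finitely many affine pieces, and has rational breakpoints and coefficients. Bounds on derivatives are asserted wherever the derivative exists. A function of the bias, defined on $[0,1]$, is extended evenly to $[-1,1]$ when needed.

\section{The drift of a channel functional}\label{sec:drift}

\subsection{Copositivity of the gap function}

The \emph{bias} of $\BSC(p)$, $p\in[0,\frac12]$, is $x=1-2p$. A symmetric $\BIC$ $W$ is equivalent to a compound channel $\bigoplus_i\lambda_i\BSC(p_i)$~\cite{LH}, and we describe it by $\mu_W=\sum_i\lambda_i\delta_{1-2p_i}$. Every probability measure on $[0,1]$ arises in this way. For continuous $f:[0,1]\to\mathbb R$,
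\[
\I_f(W)=\int F\,\d\mu_W,\qquad F(x):=\tfrac12f\Big(\frac{1+x}2\Big)+\tfrac12f\Big(\frac{1-x}2\Big).
\]
Conversely, a given $F$ is obtained from $f(s)=F(|2s-1|)$.

Let $W^-$ and $W^+$ be the two channels that the polar transform produces from two copies of $W$. The polarization process starts at $W_0=W$, and $W_{n+1}$ is $W_n^-$ or $W_n^+$ according to an independent fair coin. Put $v_\pm=(x\pm y)/(1\pm xy)$ and
\begin{equation}\label{eq:K}
K_F(x,y):=F(x)+F(y)-F(xy)-\frac{1+xy}2F(v_+)-\frac{1-xy}2F(v_-),
\end{equation}
where the last term is $0$ at $x=y=1$. This is a continuous symmetric function on $[0,1]^2$, and $K_F(1-2p,1-2q)$ is the function $\textsc{gap}_f(p,q)$ of~\cite{GR}. The transform acts bilinearly on $\BSC$ decompositions~\cite[Corollaries~1 and~2]{GR}, so
\begin{equation}\label{eq:D}
D_f(W):=2\I_f(W)-\I_f(W^-)-\I_f(W^+)=\iint K_F\,\d\mu_W\,\d\mu_W .
\end{equation}

\begin{definition}[Classes of functions]
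Among continuous functions $f$, let $\cG$ consist of those with $K_F\ge0$ on $[0,1]^2$. Let $\cS_k$ consist of those with $D_f(W)\ge0$ whenever $W$ has at most $k$ $\BSC$ subchannels. Let $\cS:=\bigcap_k\cS_k$.
\end{definition}

The conditional mean of $\I_f(W_{n+1})-\I_f(W_n)$ given the past is $-\frac12D_f(W_n)$, and each $W_n$ is symmetric. Hence $\{\I_f(W_n)\}$ is a supermartingale for every symmetric $W_0$ if and only if $f\in\cS$. By~\eqref{eq:D}, this says that $K_F$ is \emph{copositive}: $\iint K_F\,\d\mu\,\d\mu\ge0$ for all measures $\mu$. The test of~\cite{GR} is membership in $\cG$, and clearly $\cG\subseteq\cS$.

\subsection{What finite tests can establish}

\begin{lemma}[Finite tests]\label{lem:finite}\leavevmode
\begin{enumerate}
\item[(a)] $\{\I_f(W_n)\}$ is a martingale for every symmetric $W_0$ if and only if $K_F\equiv0$.
\item[(b)] If $f\in\cS_k$ with $k\ge2$, then $D_f(W)\ge-4\|f\|_\infty/(k-1)$ for every symmetric $W$.
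\item[(c)] Given $k$ and a rational piecewise linear $f$, one can decide whether $f\in\cG$ and whether $f\in\cS_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $D_f\equiv0$, then $\mu_W=\delta_x$ gives $K_F(x,x)=0$, and then $\mu_W=\frac12(\delta_x+\delta_y)$ gives $K_F(x,y)=0$. The converse follows from~\eqref{eq:D}.

(b) We use the standard sampling argument for quadratic forms on a simplex (cf.~\cite{BdK}). Apply the hypothesis to the empirical measure of $k$ independent samples from $\mu_W$ and take expectations. This gives
\[
\tfrac1k\int K_F(x,x)\,\d\mu_W+\big(1-\tfrac1k\big)D_f(W)\ge0,
\]
and $|K_F|\le4\|f\|_\infty$.

(c) The function $K_F$ is semialgebraic, with a description computable from $f$. Both assertions are first-order sentences over the real field, so Tarski's procedure~\cite{Tarski} decides them.
\end{proof}

\section{Quadratic forms realized by the polar transform}\label{sec:realize}

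\subsection{Forms and the realization theorem}

\begin{definition}[Forms]\label{def:form}
Fix positive rationals $w,\kappa_1,\dots,\kappa_m$ with $w\le\frac14$ and $\kappa_iw\le\frac12$. A \emph{register} is a variable ranging over measures on $[-w,w]$. A \emph{form} in the registers $\mu_1,\dots,\mu_m$ is
\[
Q(\mu_1,\dots,\mu_m)=\sum_{i,j=1}^m\iint Q_{ij}(z,z')\,\d\mu_i(z)\,\d\mu_j(z'),
\]
where $Q_{ij}(z,z')=Q_{ji}(z',z)$ and
\begin{equation}\label{eq:form}
Q_{ij}(z,z')=a_{ij}|z-z'|+b_{ij}|z+z'|+\mathbf 1_{\{i=j\}}\,c_i\,|z+z'+\kappa_izz'|+L_{ij}(z,z').
\end{equation}
Here $L_{ij}$ is a linear combination of $1,z,z',zz'$, and all coefficients are rational. The form is \emph{copositive} if it is nonnegative for all values of the registers. It is \emph{normalized} if $a_{ii}=-\frac12$, $|a_{ij}|\le\frac14$ for $i\ne j$, and all other coefficients have absolute value at most $2w$.
\end{definition}

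\begin{theorem}[Realization of forms]\label{thm:realize}
For every $m$ there exist parameters $w,\kappa_1,\dots,\kappa_m$ and a map $Q\mapsto F_Q$ from normalized forms to rational piecewise linear functions on $[0,1]$, affine in the coefficients of $Q$, such that $K_{F_Q}$ is copositive if and only if $Q$ is copositive.
\end{theorem}

Each register will be stored on a short interval of small biases. We first make $K_{F_Q}$ reproduce $Q$ exactly on these intervals. We then show that using other biases cannot help a channel to make~\eqref{eq:D} negative.

\subsection{The construction}\label{sec:construction}

Let $t_i=100\cdot3^{2^i}$ for $1\le i\le m$, and let $T=3t_m$. Each $t_i$ is an odd multiple of $100$. By uniqueness of balanced ternary expansions, the numbers $2t_i$ and $t_i\pm t_j$ ($i>j$) are distinct positive even multiples of $100$. The products $t_it_j$ ($i\ge j$) are also distinct.

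Let $\eps>0$ be rational and sufficiently small in terms of $m$. Constants in $O(\cdot)$ depend only on $m$. Put
\[
w=\eps^4,\qquad\theta_i=\ln(1+\eps t_i),\qquad x_i=\tanh\theta_i=\eps t_i+O(\eps^2),\qquad\kappa_i=x_i+1/x_i .
\]
The numbers $\cosh\theta_i$ and $\sinh\theta_i$ are rational, and $\kappa_iw=O(\eps^3)$. For $|z|\le w$ define
\[
\xi_i(z)=\frac{x_i+z}{1+x_iz},\qquad\omega_i(z)=\cosh\theta_i+z\sinh\theta_i>0 .
\]
Register $i$ is stored on $J_i=\xi_i([-w,w])$. Let $N_i=\{x:\dist(x,J_i)\le5\eps\}$ and $N=\bigcup_iN_i$.

We next define two piecewise linear functions on $[0,\infty)$. The first is convex and nondecreasing:
\[
P(t)=\max\big\{2at-a^2:\ a\in\tfrac1{100}\Ints,\ 0\le a\le T\big\}.
\]
It equals $2nt-n^2$ within distance $\frac1{200}$ of each integer $n\in[0,T]$, and it equals $2Tt-T^2$ for $t\ge T$. On $[0,T]$ it satisfies $P(t)\le t^2$ and $|P'(t)-2t|\le\frac1{100}$. Its role is to make $F_Q$ monotone. The second function is
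\[
R(t)=\begin{cases}
t,&0\le t\le5,\\
2+\frac35\dist(t,J_i/\eps),&\eps t\in N_i,\\
4,&|t-(t_i\pm t_j)|\le11\ \ (i>j),\\
8,&|t-2t_i|\le11 .
\end{cases}
\]
Around each center in the last two cases, $R$ returns linearly to the value $5$ at distance $17$. Everywhere else $R=5$. Write $P_\eps(x)=\eps P(x/\eps)$ and $R_\eps(x)=\eps R(x/\eps)$.

\begin{lemma}[Exact kernel on the register intervals]\label{lem:exact}
There is a map $Q\mapsto G$ from normalized forms to rational piecewise linear functions, affine in the coefficients of $Q$, such that $F_Q:=P_\eps+R_\eps+G$ satisfies
\begin{equation}\label{eq:exact}
\omega_i(z)\,\omega_j(z')\,K_{F_Q}\big(\xi_i(z),\xi_j(z')\big)=Q_{ij}(z,z')
\end{equation}
for all $i,j$ and $z,z'\in[-w,w]$. Moreover, $G=O(\eps^2)$ on $[0,1]$, and the following hold.
\begin{enumerate}
\item[(a)] On $[0,5\eps]$, we have $G(x)=O(\eps^2x)$ and $-1\le G'\le O(\eps)$.
\item[(b)] On $[5\eps,1]$, $G(x)$ vanishes unless $x/\eps$ is within $2$ of some $t_i+t_j$ ($i\ge j$), where $|G'|=O(\eps)$, or within $2$ of some $t_i-t_j$ ($i>j$), where $|G'|\le\frac12+O(\eps)$.
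\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

By these bounds, $V=R_\eps+G$ has the following three properties, with $V_1(x)=\min(x,5\eps)$.
\begin{enumerate}
\item[(V1)] $V=V_1+V_2$ with $V_1,V_2$ Lipschitz, $V_1$ concave and nondecreasing, and $-1\le V_2'\le\frac23$.
\item[(V2)] $V$ is nondecreasing on $[0,\eps]$, and $V(x)\ge0.99x$ on $[0,5\eps]$.
\item[(V3)] $V(x)\le2x$ on $[0,1]$, and $V=5\eps$ on $[\eps T,1]$.
\end{enumerate}

\begin{lemma}[Small and large biases]\label{lem:outer}
Let $\Omega=[5\eps,10\eps T]$. If $V$ satisfies (V1)--(V3) and $F=P_\eps+V$, then $K_F\ge0$ outside $\Omega\times\Omega$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\begin{lemma}[Reduction to the register intervals]\label{lem:inner}
For every measure $\mu$ on $[0,1]$ there is a measure $\mu'$ on $\bigcup_iJ_i$ such that $\iint K_{F_Q}\,\d\mu\,\d\mu\ge\iint K_{F_Q}\,\d\mu'\,\d\mu'$.
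\end{lemma}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Send an atom $a\delta_z$ of $\mu_i$ to the atom $a\,\omega_i(z)\,\delta_{\xi_i(z)}$. This is a bijection from tuples $(\mu_1,\dots,\mu_m)$ to measures $\mu'$ on $\bigcup_iJ_i$. By~\eqref{eq:exact}, $\iint K_{F_Q}\,\d\mu'\,\d\mu'=Q(\mu_1,\dots,\mu_m)$. So copositivity of $K_{F_Q}$ implies that of $Q$, and Lemma~\ref{lem:inner} gives the converse.
\end{proof}

\subsection{Removing the normalization}

For a signed measure $\rho$ on $[-a,a]$, define
\begin{equation}\label{eq:norm}
\|\rho\|_a^2:=\iint\Big(a-\frac{|z-z'|}2\Big)\d\rho(z)\,\d\rho(z')=\frac12\int_{-a}^a\Big(\rho([-a,u])^2+\rho((u,a])^2\Big)\d u\ \ge0 .
\end{equation}
The identity follows by expanding the two squares, which gives the kernels $a-\max(z,z')$ and $a+\min(z,z')$.

\begin{corollary}[Forms of arbitrary size]\label{cor:pad}
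For every $m_0$ there exist parameters $w,\kappa_1,\dots,\kappa_{m_0}$ with the following property. Let $Q_n$, $n\ge1$, be forms in $m_0$ registers whose coefficients are rational polynomials of degree at most $2$ in $1/n$. Suppose that each $a_{ii}$ is nonpositive and independent of $n$. Then there are rational piecewise linear $f_0,f_1,f_2$ such that, for all $n\ge1$,
\[
f_0+f_1/n+f_2/n^2\in\cS\iff Q_n\text{ is copositive}.
\]
\end{corollary}

\begin{proof}
Take the parameters from Theorem~\ref{thm:realize} with $m=17m_0$, and call the additional registers $\mu_{i,l}$, where $i\le m_0$ and $l\le16$. Choose a rational $\eta>0$ so that all coefficients of all the forms $\eta Q_n$ have absolute value at most $w$. By Lagrange's theorem, $1+2\eta a_{ii}\in[0,1]$ is a sum of four rational squares. Splitting each square into four equal squares gives
\[
1+2\eta a_{ii}=\sum_{l=1}^{16}\lambda_{i,l}^2,\qquad\lambda_{i,l}\in[0,\tfrac12]\cap\mathbb Q .
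\]
Then
\[
\widetilde Q_n=\eta Q_n+\sum_{i,l}\|\mu_{i,l}-\lambda_{i,l}\mu_i\|_w^2
\]
is a normalized form. Its minimum over the additional registers is $\eta Q_n$, attained at $\mu_{i,l}=\lambda_{i,l}\mu_i$. Thus $\widetilde Q_n$ is copositive if and only if $Q_n$ is. Since $Q\mapsto F_Q$ is affine, $F_{\widetilde Q_n}$ is a polynomial of degree at most $2$ in $1/n$ with rational piecewise linear coefficients.
\end{proof}

\begin{example}[The pairwise test is not necessary]\label{ex:two}
Let $m_0=2$, and let every $Q_n$ be the square of the difference of the total masses of $\mu_1$ and $\mu_2$. The resulting $f$ lies in $\cS$. By~\eqref{eq:exact}, its gap function is strictly negative on $J_1\times J_2$. Hence $\cG\ne\cS$.
\end{example}

\section{Arithmetic with forms}\label{sec:arith}

We now build nonnegative penalties that can vanish when an arithmetic relation holds, and that force the relation to hold approximately when they are at most $1$. Each penalty has real arguments and some private registers. It is a form whenever its real arguments are rational linear combinations of the total masses of other registers.

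\subsection{Multiplication}

Let $\sigma,\sigma'$ be registers with total masses $p,p'$ and first moments $q=\int z\,\d\sigma$, $q'=\int z\,\d\sigma'$. Define
\[
\Pi_{\sigma,\sigma'}(a,b;a',b')=(p-a)^2+(q-b)^2+(p'-a')^2+(q'-b')^2+\iint|z-z'|\,\d\sigma(z)\,\d\sigma'(z').
\]

\begin{lemma}[Proportionality]\label{lem:prop}
Let $a\ge1$, $0\le b\le wa$, and $0\le b'\le a'$.
\begin{enumerate}
\item[(a)] If $ab'=a'b$, then $\Pi=0$ for $\sigma=a\delta_{b/a}$ and $\sigma'=a'\delta_{b/a}$.
\item[(b)] If $\Pi\le1$, then $|ab'-a'b|\le5(a+a')$.
\item[(c)] If $\Pi\le1$ and $(a',b')=(a,b)$, then $|\int\psi\,\d\sigma-a\psi(b/a)|\le6\Lambda$ for every $\Lambda$-Lipschitz $\psi$ with $\psi(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is a substitution. Suppose $\Pi\le1$. The triangle inequality gives $\int|p'z-q'|\,\d\sigma\le1$. Since $|p'-a'|$, $|q'-b'|$ and $|z|$ are at most $1$,
\begin{equation}\label{eq:conc}
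\int|a'z-b'|\,\d\sigma\le1+2p\le1+2(a+1)\le5a .
\end{equation}
Thus $|a'q-b'p|\le5a$, and so $|a'b-b'a|\le5a+a'+b'$. This proves (b). In case (c), \eqref{eq:conc} reads $\int|z-b/a|\,\d\sigma\le5$. Hence $|\int\psi\,\d\sigma-p\psi(b/a)|\le5\Lambda$, while $|p-a|\,|\psi(b/a)|\le\Lambda$.
\end{proof}

For nonnegative $X_1,\dots,X_4$ with $X_3\ge1$, put
\[
\Mul(X_1,X_2;X_3,X_4)=\Pi_{\sigma,\sigma'}(X_1+X_3,\,wX_3;\ X_2+X_4,\,wX_2).
\]
Here $ab'-a'b=w(X_1X_2-X_3X_4)$. So $\Mul$ can be made zero when $X_1X_2=X_3X_4$, and
\begin{equation}\label{eq:mul}
\Mul\le1\ \Longrightarrow\ |X_1X_2-X_3X_4|\le\frac5w(X_1+X_2+X_3+X_4).
\end{equation}

\subsection{Integrality}

For $0\le\kappa\le1/(2w)$, define a linear map from signed measures on $[-w,w]$ to signed measures on $[-1,1]$ by
\[
A_\kappa\delta_z=(1+\kappa z)\,\delta_{-z/(1+\kappa z)} .
\]
Expanding~\eqref{eq:norm} with $a=1$ gives
\begin{equation}\label{eq:E}
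\cE_\kappa(\rho):=\|\rho-A_\kappa\rho\|_1^2=\iint\big(\kappa^2zz'+|z+z'+\kappa zz'|-|z-z'|\big)\,\d\rho(z)\,\d\rho(z').
\end{equation}
Take five private registers $\nu,\sigma,\sigma',\tau,\tau'$. Let $\kappa$ be the parameter attached to $\nu$, and let $\ell_0=1/(\kappa w)\ge2$. Define
\begin{align*}
\Int(Y,M)={}&\Pi_{\sigma,\sigma'}\big(\tfrac Mw+\kappa Y,M;\ \tfrac Mw+\kappa Y,M\big)+\Pi_{\tau,\tau'}\big(\tfrac Mw,M;\ \tfrac Mw,M\big)\\
&+\cE_\kappa(\nu)+\cE_0(\nu+\sigma-\tau).
\end{align*}
By~\eqref{eq:E}, all kernels here have the shape~\eqref{eq:form}, with $a_{ii}\le0$.

\begin{lemma}[Integrality]\label{lem:int}
Let $M\ge1$, $Y\ge0$, and $y=Y/M$.
\begin{enumerate}
\item[(a)] If $y$ is an integer, then $\Int(Y,M)=0$ for some values of the private registers.
\item[(b)] If $\Int(Y,M)\le1$, then $\dist(y,\Ints)\le16(\ell_0+y+2)/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real $\ell$ with $|\ell|\ge\ell_0$, let $[\ell]=\kappa|\ell|\,\delta_{1/(\kappa\ell)}$, a measure on $[-w,w]$. The map $A_0$ exchanges $[\ell]$ and $[-\ell]$. For $\ell\ge\ell_0$, the map $A_\kappa$ exchanges $[\ell]$ and $[-\ell-1]$. Take
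\[
\sigma=\sigma'=M[\ell_0+y],\qquad\tau=\tau'=M[\ell_0],\qquad\nu=M\sum_{k=0}^{y-1}\big([\ell_0+k]+[-\ell_0-k-1]\big).
\]
Both $\Pi$ terms vanish by Lemma~\ref{lem:prop}(a), and $A_\kappa\nu=\nu$. Finally,
\[
\nu+\sigma-\tau=M\sum_{k=1}^y\big([\ell_0+k]+[-\ell_0-k]\big)
\]
is fixed by $A_0$.

(b) Let $\chi(\ell)=\dist(\ell-\ell_0,\Ints)$ for $\ell\le\ell_0+\lceil y\rceil$, and let $\chi(\ell)=0$ for larger $\ell$. This function is continuous, and $\chi(\ell-1)\ge\chi(\ell)$ for all $\ell$. Define
\[
\varphi(z)=z\,\chi\big(1/(\kappa z)\big)\quad(z>0),\qquad\varphi(z)=0\quad(z\le0),\qquad\psi(z)=\varphi(z)-\varphi(-z).
\]
At $z=1/(\kappa\ell)>0$ we have $\varphi'(z)=\chi(\ell)-\ell\chi'(\ell)$. Hence $\varphi$ and $\psi$ are Lipschitz with constant $\Lambda=\ell_0+y+2$. For a signed measure $\rho$ on $[-1,1]$, Cauchy--Schwarz and~\eqref{eq:norm} give
\[
\Big|\int\varphi\,\d\rho\Big|=\Big|\int_0^1\varphi'(u)\,\rho((u,1])\,\d u\Big|\le2\Lambda\|\rho\|_1 .
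\]
Apply this to $(1-A_0)(\nu+\sigma-\tau)$ and to $(1-A_\kappa)\nu$, both of norm at most $1$, and subtract:
\begin{equation}\label{eq:test}
\int\varphi\,\d(A_\kappa\nu-A_0\nu)+\int\psi\,\d\sigma-\int\psi\,\d\tau\le4\Lambda .
\end{equation}
A unit atom of $\nu$ at $z\ge0$ contributes $0$ to the first integral. A unit atom at $z=-1/(\kappa\ell)<0$ contributes $|z|\,(\chi(\ell-1)-\chi(\ell))\ge0$. So the first integral is nonnegative. By Lemma~\ref{lem:prop}(c),
\[
\int\psi\,\d\sigma\ge M\chi(\ell_0+y)-6\Lambda=M\dist(y,\Ints)-6\Lambda,\qquad\int\psi\,\d\tau\le M\chi(\ell_0)+6\Lambda=6\Lambda .
\]
Substituting in~\eqref{eq:test} gives $M\dist(y,\Ints)\le16\Lambda$.
\end{proof}

\begin{remark}[Origin of the integers]
The channel $W^+$ adds log-likelihood ratios, and $A_0$ is the reflection about $x_i$ in that scale. The channel $W^-$ multiplies biases, and $A_{\kappa_i}$ is the reflection $x\mapsto x_i^2/x$. The two reflections agree to first order at $x_i$. Their composition is the unit shift of the coordinate $\ell$.
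\end{remark}

\section{Undecidability of the supermartingale property}\label{sec:undecidable}

\begin{theorem}[Encoding of recursively enumerable sets]\label{thm:main}
For every recursively enumerable set $\cA$ of positive integers there are rational piecewise linear functions $f_0,f_1,f_2$ on $[0,1]$ such that, for all $n\ge1$,
\[
f^{(n)}:=f_0+\frac{f_1}n+\frac{f_2}{n^2}\in\cS\iff n\notin\cA .
\]
\end{theorem}

\begin{proof}
The Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} provides an integer polynomial, with a parameter $n$, that has a zero in nonnegative integers if and only if $n\in\cA$. Move the negative terms to the other side and name all intermediate values. We obtain a finite system in unknowns $y_1,\dots,y_r$, with equations of the types
\[
y_i=1,\qquad y_i+y_j=y_k,\qquad y_iy_j=y_k,
\]
that has a solution in nonnegative integers with $y_1=n$ if and only if $n\in\cA$.

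\emph{The forms.} Take $r+3$ registers, with total masses $M_0,M_1',M_2',Y_1,\dots,Y_r$. Put
\[
M_1=M_0+M_1',\qquad M_2=M_0+M_2',\qquad M_3=M_2+\sum_iY_i .
\]
The ratio $Y_i/M_2$ will represent $y_i$. Let $\Sigma_n$ be the sum of the following penalties, each with its own private registers:
\begin{itemize}
\item $(Y_1/n-M_2)^2$;
\item for each equation, according to its type, $(Y_i-M_2)^2$, $(Y_i+Y_j-Y_k)^2$, or $\Mul(Y_i,Y_j;M_2,Y_k)$;
\item $\Int(Y_i,M_2)$ for each $i$;
\item $\Mul(M_1,M_2;M_0,M_3)$ and $\Mul(M_2,M_2;M_1,M_3)$.
\end{itemize}
The total number $m_0$ of registers depends only on the system. Fix $w$ and the $\kappa_i$ by Corollary~\ref{cor:pad}, and set
\[
Q_n=\Sigma_n-(M_0/\Theta)^2,
\]
where the integer $\Theta\ge40/w$ is chosen below, independently of $n$. These forms satisfy the hypotheses of Corollary~\ref{cor:pad}. It remains to show that $Q_n$ takes a negative value if and only if $n\in\cA$.

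\emph{A solution gives a negative value.} Given a solution with $y_1=n$, let $H=1+\sum_iy_i$. Take $M_0=1$, $M_1=H$, $M_2=H^2$, and $Y_i=H^2y_i$. Then $M_3=H^3$. By Lemmas~\ref{lem:prop}(a) and~\ref{lem:int}(a), all penalties can be made zero, and then $Q_n=-\Theta^{-2}$.

\emph{A negative value gives a solution.} Suppose $Q_n<0$. Then $M_0>0$, and by homogeneity we may assume $M_0=\Theta$. Every penalty is now less than $1$, and $M_1,M_2,M_3\ge\Theta$. Put $y_i=Y_i/M_2$ and $H=M_3/M_2=1+\sum_iy_i$.

When all four arguments are at least $40/w$, the right side of~\eqref{eq:mul} is at most $\frac14(X_1X_2+X_3X_4)$, and hence $X_1X_2\ge\frac12X_3X_4$. The last two penalties therefore give $M_1\ge\Theta H/2$ and $M_2\ge M_1H/2$. Thus
\begin{equation}\label{eq:big}
M_2\ge\Theta H^2/4 .
\end{equation}
In the rest of the proof, $C$ denotes constants that depend only on $w$ and the $\kappa_i$. The real numbers $y_i$ satisfy each linear equation with error at most $1/M_2\le1/\Theta$. By~\eqref{eq:mul} and~\eqref{eq:big}, they satisfy each product equation with error at most $CH/M_2\le C/\Theta$. Also $|y_1/n-1|\le1/M_2\le\frac12$. Hence $n\le2H$, and $|y_1-n|\le2H/M_2\le8/\Theta$.

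By Lemma~\ref{lem:int}(b) and~\eqref{eq:big}, each $y_i$ lies within $C/(\Theta H)$ of a nonnegative integer $\hat y_i$. Since $y_i\le H$, the integers $\hat y_i$ satisfy all the equations, and also $\hat y_1=n$, with errors at most $C/\Theta$. Choose $\Theta>C$. The errors are integers, so they vanish, and $n\in\cA$.
\end{proof}

\begin{corollary}[No effective criterion]\label{cor:undec}
The set of rational piecewise linear $f\in\cS$ is undecidable, and it is many-one complete among complements of recursively enumerable sets. There is no computable function $k(f)$ such that $f\in\cS_{k(f)}$ implies $f\in\cS$. Both statements hold already within a single family $f^{(n)}$ from Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:finite}(c), a search over $k$ enumerates the rational piecewise linear functions outside $\cS$. Now apply Theorem~\ref{thm:main} with $\cA$ the halting set. A computable bound $k(f)$ would decide $\cA$, again by Lemma~\ref{lem:finite}(c).
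\end{proof}

\begin{remark}[Submartingales and Bayesian information gains]
Replacing $f$ by $-f$ gives the same conclusions for submartingales. Also, the Bayesian information gain $B_\lambda$ of~\cite{GR} is induced by a piecewise linear function with a single corner, at $\lambda$. So $\I_{f^{(n)}}$ is a constant plus a linear combination of the $B_\lambda$ over a finite set of priors that does not depend on $n$. The undecidable question thus concerns fixed binary hypothesis tests, and only their weights vary.
\end{remark}

\section{The case of convex $f$}\label{sec:convex}

Convex functions are of particular interest, because their functionals respect the Blackwell order. The functions constructed above are not convex. Their corners can, however, be rounded without losing any one strict inequality.

\begin{theorem}[Finite tests fail for convex $f$]\label{thm:convex}
There is a continuous convex $f$ in $\cS\setminus\cG$. For every $k$, there is a continuous convex $f$ in $\cS_k\setminus\cS$.
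\end{theorem}

\begin{proof}
Example~\ref{ex:two} and Corollary~\ref{cor:undec} give a member of $\cS\setminus\cG$, and a member of each $\cS_k\setminus\cS$, whose function $F$ has the form $F_Q=P_\eps+V$ of Sec.~\ref{sec:construction}. Fix one of these.

Extend $V_1$ and $V_2$ affinely beyond the ends of $[0,1]$, and let $V^\delta(x)$ be the average of $V_1+V_2$ over $[x-\delta,x+\delta]$. The function $V^\delta$ has a Lipschitz derivative and tends uniformly to $V$ as $\delta\to0$. It differs from $V$ only near the corners of $V$, which lie in a compact subset of $(0,\eps T)$. Averaging preserves (V1). The function $V$ is nondecreasing on all of $[0,5\eps]$, and its bounds $0.99x$ and $2x$ are strict for $x>0$. So $V^\delta$ also satisfies (V2) and (V3) for small $\delta$.

Let $\widetilde F(x)=P_\eps(x)+V^\delta(x)+\gamma x$ on $[0,1]$, with $\gamma>0$. The kernel~\eqref{eq:K} of the function $|x|$ is $\min(x,y)\,(1-\max(x,y))$. It is nonnegative, and it is bounded away from zero on $\Omega\times\Omega$. Hence, if $\delta$ is small in terms of $\gamma$, then $K_{\widetilde F}\ge K_F$ on $\Omega\times\Omega$. Elsewhere $K_{\widetilde F}\ge0$ by Lemma~\ref{lem:outer}. For every measure $\mu$, therefore,
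\[
\iint K_{\widetilde F}\,\d\mu\,\d\mu\ \ge\ \iint_{\Omega\times\Omega}K_F\,\d\mu\,\d\mu .
\]
So passing from $F$ to $\widetilde F$ preserves membership in each $\cS_k$, and hence in $\cS$. Non-membership in $\cG$ or in $\cS$ is witnessed by one strict inequality, which persists for small $\gamma$ and $\delta$.

Finally, put $f(s)=\widetilde F(|2s-1|)+\lambda(1-h_2(s))$. The added term has zero gap function, by conservation of mutual information~\cite{arikan09}. The function $1-h_2$ is strongly convex, $P_\eps$ is convex, $V^\delta$ has a Lipschitz derivative, and $\widetilde F'(0+)\ge0$. Hence $f$ is convex for large $\lambda$.
\end{proof}

\section{Conclusion}

The pairwise test of Goela and Raginsky is exact for martingales and sufficient for supermartingales. It cannot be completed to an algorithm that recognizes all supermartingales, even among rational piecewise linear functions and for the original $2\times2$ transform. Testing $k$ subchannels certifies the one-step inequality up to an error $O(\|f\|_\infty/k)$, but no computable choice of $k$ removes the error. We do not know whether the problem is decidable for polynomial $f$, or for rational piecewise linear $f$ that are also convex.

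\appendices

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

By symmetry assume $i\ge j$. Write $x=\xi_i(z)$, $y=\xi_j(z')$, $\omega=\omega_i(z)$, and $\omega'=\omega_j(z')$.

\emph{The kernel of $F_*=P_\eps+R_\eps$.} The numbers $x/\eps$, $y/\eps$, $v_\pm/\eps$ and $xy/\eps$ are within $O(\eps)$ of $t_i$, $t_j$, $t_i\pm t_j$ and $0$, respectively. Therefore
\[
F_*(x)=\eps(2-t_i^2)+2t_ix,\qquad F_*(y)=\eps(2-t_j^2)+2t_jy,\qquad F_*(xy)=xy .
\]
For $i>j$ we have $F_*(v_\pm)=\eps\big(4-(t_i\pm t_j)^2\big)+2(t_i\pm t_j)v_\pm$. For $i=j$ we have $F_*(v_+)=\eps(8-4t_i^2)+4t_iv_+$ and $F_*(v_-)=|v_-|$. Substitution in~\eqref{eq:K} gives
\begin{equation}\label{eq:base}
K_{F_*}(x,y)=-\tfrac12\mathbf 1_{\{i=j\}}|x-y|-r_{ij}\,xy,\qquad r_{ij}=1-2\eps t_it_j+4\eps\,\mathbf 1_{\{i=j\}} .
\end{equation}

\emph{Change of coordinates.} Let $C_\pm=\cosh(\theta_i\pm\theta_j)$ and $S_\pm=\sinh(\theta_i\pm\theta_j)$. The addition formulas give
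\[
\omega\omega'(1\pm xy)=C_\pm(1\pm zz')+S_\pm(z\pm z'),\qquad\omega\omega'(x\pm y)=S_\pm(1\pm zz')+C_\pm(z\pm z').
\]
Since $C_\pm^2-S_\pm^2=1$, it follows that
\begin{equation}\label{eq:id1}
\omega\omega'(1\pm xy)(C_\pm v_\pm-S_\pm)=z\pm z',\qquad\omega\omega'(1\pm xy)(C_\pm-S_\pm v_\pm)=1\pm zz' .
\end{equation}
For $i=j$, direct expansion also gives
\begin{equation}\label{eq:id2}
\omega\omega'(x-y)=z-z',\qquad\omega\omega'\,\frac{xy-x_i^2}{x_i}=z+z'+\kappa_izz' .
\end{equation}

\emph{Definition of $G$.} The points $v_+$, $v_-$ (for $i>j$) and $xy$ lie, respectively, in the intervals
\[
U_{ij}^\pm=\{u:|u-\tanh(\theta_i\pm\theta_j)|\le3w\},\qquad U_{ij}^0=\{u:|u-x_ix_j|\le w\}.
\]
Decompose the bilinear part of $Q_{ij}$ as
\begin{align*}
L_{ij}&=\alpha_+(1+zz')+\beta_+(z+z')+\alpha_-(1-zz')+\beta_-(z-z')&&(i>j),\\
L_{ii}&=\alpha_+(1+zz')+\beta_+(z+z')+\beta_0(z+z'+\kappa_izz').
\end{align*}
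The second decomposition exists because $L_{ii}$ is symmetric. All these coefficients are $O(w)$, since $\kappa_i\ge1$. Let $r'_{ij}=r_{ij}/(1+x_ix_j)\in[\frac12,1-\eps]$. Define
\[
G(u)=\begin{cases}
-2\big[\,r'_{ij}x_ix_j+b_{ij}|C_+u-S_+|+\beta_+(C_+u-S_+)+\alpha_+(C_+-S_+u)\big],&u\in U_{ij}^+\ (i\ge j),\\[2pt]
-2\big[\,a_{ij}|C_-u-S_-|+\beta_-(C_-u-S_-)+\alpha_-(C_--S_-u)\big],&u\in U_{ij}^-\ (i>j),\\[2pt]
-r'_{ij}(u-x_ix_j)-\mathbf 1_{\{i=j\}}\big[c_i|u-x_i^2|+\beta_0(u-x_i^2)\big]/x_i,&u\in U_{ij}^0\ (i\ge j).
\end{cases}
\]
Interpolate linearly to zero over margins of length $\eps$ on both sides of each $U_{ij}^\pm$, and over margins of length $\eps^3$ on both sides of each $U_{ij}^0$. Set $G=0$ elsewhere.

The centers of these intervals are $\eps(t_i\pm t_j)+O(\eps^2)$ and $\eps^2t_it_j+O(\eps^3)$. By the choice of the $t_i$, the intervals with their margins are pairwise disjoint, and they avoid $N$ and $[0,3w]$. So $G$ is well defined, rational piecewise linear, and affine in $Q$.

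\emph{Verification.} We have $G(x)=G(y)=0$, and $G(v_-)=0$ when $i=j$. The terms containing $r'_{ij}$ contribute
\[
r'_{ij}(xy-x_ix_j)+r'_{ij}x_ix_j(1+xy)=r_{ij}\,xy
\]
to $K_G(x,y)$, which cancels the last term of~\eqref{eq:base}. By~\eqref{eq:id2}, the remaining term of $\omega\omega'K_{F_*}$ is $-\frac12|z-z'|=a_{ii}|z-z'|$ when $i=j$. By~\eqref{eq:id1} and~\eqref{eq:id2}, the other terms of $\omega\omega'K_G$ supply exactly the other terms of $Q_{ij}$. This proves~\eqref{eq:exact}.

On $U_{ij}^+$ we have $G=O(\eps^2)$ and $G'=O(\eps^4)$. On $U_{ij}^-$ we have $G=O(\eps^4)$ and $|G'|\le\frac12+O(\eps^2)$. On $U_{ij}^0$ we have $G=O(\eps^4)$ and $G'=-r'_{ij}+O(\eps^3)\in[-1,0]$. All margins therefore have slopes $O(\eps)$. Since $G$ vanishes on $[0,\eps^2]$, the stated bounds follow.\hfill$\square$

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

For $s\ge t\ge0$, let $\Gamma_\Phi(s,t)=\Phi(s)+\Phi(t)-\frac12\Phi(s+t)-\frac12\Phi(s-t)$. We first claim that
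\begin{equation}\label{eq:GP}
\Gamma_P(s,t)\ge-\min\big(t/50,\ 10^{-4}\big).
\end{equation}
Write $P=P_0-e$, where $P_0(0)=0$ and $P_0'(u)=2\min(u,T)$. Then $e(u)=\dist(u,\frac1{100}\Ints)^2$ on $[0,T]$, and $e=0$ beyond $T$. We have
\[
\tfrac12P_0(s+t)+\tfrac12P_0(s-t)-P_0(s)=\tfrac12\int_0^t\big(P_0'(s+u)-P_0'(s-u)\big)\d u\le\int_0^t\min(2u,T)\,\d u\le P_0(t),
\]
so $\Gamma_{P_0}\ge0$. Since $e(0)=0$, $0\le e\le\frac1{40000}$ and $|e'|\le\frac1{100}$, we get $\Gamma_e\le\min(t/50,10^{-4})$. This proves~\eqref{eq:GP}.

The function $F$ is nondecreasing. On $[0,\eps]$ this follows from (V2), and beyond $\eps$ it follows from $P_\eps'\ge1$ and $V'\ge-1$. By (V3), $F(u)\le(2T+2)u$ on $[0,1]$, and $F(u)\le(T+2)u$ on $[0,\eps T]$.

The kernel $K_F$ vanishes if either argument is $0$ or $1$, so assume $0<y\le x<1$. Write
\[
K_F(x,y)=F(y)-F(xy)-\Delta_F,\qquad\Delta_\Phi:=\tfrac{1+xy}2\Phi(v_+)+\tfrac{1-xy}2\Phi(v_-)-\Phi(x).
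\]
Since $v_\pm=x\pm y(1-x^2)/(1\pm xy)$, we have $x-y\le v_-<x<v_+\le x+y$ and
\begin{equation}\label{eq:slopes}
\Delta_\Phi=\frac{y(1-x^2)}2\left(\frac{\Phi(v_+)-\Phi(x)}{v_+-x}-\frac{\Phi(x)-\Phi(v_-)}{x-v_-}\right).
\end{equation}

\emph{Case 1: $y\le5\eps$ and $x\le10\eps T$.} By~\eqref{eq:slopes} and (V1), $\Delta_{V_1}\le0$ and $\Delta_{V_2}\le\frac56y$. By~\eqref{eq:slopes}, the convexity of $P_\eps$, and~\eqref{eq:GP},
\[
\Delta_{P_\eps}\le\tfrac12P_\eps(x+y)+\tfrac12P_\eps(x-y)-P_\eps(x)\le P_\eps(y)+y/50 .
\]
Also $F(xy)=O(\eps y)$ and $F(y)\ge P_\eps(y)+0.99y$. Hence
\[
K_F(x,y)\ge\big(0.99-\tfrac56-\tfrac1{50}-O(\eps)\big)y>0 .
\]

\emph{Case 2: $x\ge10\eps T$.} On $[\eps T,1]$, $F$ agrees with the affine function $F_{\rm a}(u)=2Tu-\eps(T^2-5)$. Therefore $\Delta_F=\frac12(1-xy)(F-F_{\rm a})(v_-)$. If $v_-\ge\eps T$, then $K_F(x,y)=F(y)-F(xy)\ge0$.

Suppose instead that $v_-<\eps T$, that is, $x-y<\eps T(1-xy)$. Then $y\ge9\eps T$. From $1-xy\le2(1-x)+(x-y)$ we obtain $1-xy\le3(1-x)$. Moreover,
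\[
(F-F_{\rm a})(v_-)\le(T+2)v_--2Tv_-+\eps T^2\le\eps T^2 .
\]
Thus $\Delta_F\le\frac32\eps T^2(1-x)$. The ratio $F(u)/u$ increases on $[\eps T,1]$, and on $(0,\eps T]$ it is at most $T+2\le\frac{17}9T\le F(y)/y$. So $F(xy)\le xF(y)$, and
\[
F(y)-F(xy)\ge(1-x)F(y)\ge17\eps T^2(1-x)>\Delta_F .
\]
This completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

Write $F=F_Q$ and $K=K_F$.

\emph{Step 1: discarding the mass outside $N$.} By Lemma~\ref{lem:outer}, $K\ge0$ outside $\Omega\times\Omega$. Let $x\ge y$ lie in $\Omega$, and put $s=x/\eps$ and $t=y/\eps$. We have $xy=O(\eps^2)$, $v_\pm=x\pm y+O(\eps^3)$, and $G=O(\eps^2)$. The function $P+R$ has Lipschitz constant $O(1)$. By~\eqref{eq:GP},
\begin{equation}\label{eq:approx}
K(x,y)=\eps\,\Gamma_{P+R}(s,t)+O(\eps^2)\ge\eps\big(\Gamma_R(s,t)-\tfrac1{100}\big).
\end{equation}

Call a number \emph{high} if it is within $17$ of some $2t_k$. Then $R\le8$ everywhere, $R\ge5$ at high numbers, and $R\le5$ at all other numbers. On $[5,\infty)$ we have $R\ge2$, and $R\ge4$ outside $N/\eps$. If both $s+t$ and $s-t$ are high, then
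\begin{equation}\label{eq:both}
|s-(t_j+t_k)|\le17\quad\text{and}\quad|t-(t_j-t_k)|\le17\qquad\text{for some }j\ge k .
\end{equation}

Suppose that exactly one of $x,y$ lies in $N$. Then one of $s,t$ is within $6$ of an odd multiple of $100$, so~\eqref{eq:both} is impossible. If neither of $s\pm t$ is high, then $\Gamma_R\ge2+4-5=1$. If one of them is high, then the argument outside $N/\eps$ is within $23$ of an odd multiple of $100$. There $R=5$, so $\Gamma_R\ge2+5-\frac12(8+5)=\frac12$. In both cases $K(x,y)\ge0$ by~\eqref{eq:approx}.

Suppose next that neither of $x,y$ lies in $N$. Unless~\eqref{eq:both} holds, $\Gamma_R\ge4+4-\frac12(8+5)=\frac32$. If~\eqref{eq:both} holds with $j=k$, then $s$ is high and $5\le t\le17$, so $\Gamma_R\ge5+5-8=2$. If it holds with $j>k$, then $\Gamma_R\ge0$. For $j>k$, let
\[
E_{jk}^\pm=\{x:|x/\eps-(t_j\pm t_k)|\le17\}\subset\Omega\setminus N .
\]
These intervals are pairwise disjoint. We have shown that $K\ge\eps$ on $(\Omega\setminus N)^2$, except on the rectangles $E_{jk}^+\times E_{jk}^-$ and their transposes, where $K\ge-\eps/100$. Consequently,
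\[
\iint K\,\d\mu\,\d\mu-\iint_{N\times N}K\,\d\mu\,\d\mu\ \ge\ \eps\sum_{j>k}\Big(\mu(E_{jk}^+)^2+\mu(E_{jk}^-)^2-\tfrac1{50}\,\mu(E_{jk}^+)\,\mu(E_{jk}^-)\Big)\ \ge\ 0 .
\]

\emph{Step 2: moving the mass from $N_i$ to $J_i$.} Fix $y\in N_j$ and let $x$ vary in $N_i\setminus J_i$. No order between $x$ and $y$ is assumed now. Differentiating~\eqref{eq:K} gives, at all but finitely many $x$,
\[
\partial_xK(x,y)=F'(x)-\tfrac12F'(v_+)-\tfrac12F'(v_-)+O(\eps).
\]
The numbers $x/\eps$ and $v_\pm/\eps$ lie in $[-T,T]$, where $|P'(u)-2u|\le\frac1{100}$. Also $2x-v_+-v_-=O(\eps^3)$. So $P_\eps$ contributes at most $\frac1{50}+O(\eps)$ in absolute value.

It remains to consider $V=R_\eps+G$. We have $V'(x)=\frac35$ to the right of $J_i$, and $V'(x)=-\frac35$ to its left. The numbers $v_\pm/\eps$ are within $10+O(\eps)<11$ of $t_i\pm t_j$. By the definition of $R$ and Lemma~\ref{lem:exact}, $V'(v_+)=O(\eps)$. Likewise $|V'(v_-)|\le\frac12+O(\eps)$ for $i\ne j$, and $|V'(v_-)|\le1+O(\eps)$ for $i=j$.

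Since $\frac35>\frac12+\frac1{50}$, the derivative $\partial_xK$ has the sign of $V'(x)$. Let $\pi$ send each point of $N_i$ to the nearest point of $J_i$. Applying the preceding conclusion in each variable gives
\[
K(x,y)\ge K(\pi x,y)\ge K(\pi x,\pi y)\qquad(x,y\in N).
\]
Together with Step 1, this shows that the image under $\pi$ of the restriction of $\mu$ to $N$ is the required measure $\mu'$.\hfill$\square$

\end{document}
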